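\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{When Coding Slows Data-access: The Worst-case Latency Gap to Split-and-Replicate over Balanced Placements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file can be kept on $n$ servers either by splitting it into $k$ chunks and replicating them, or by using an $(n,k)$ MDS code. Every set of servers that can deliver the file in the first system can also deliver it in the second. Ghosh and Ramchandran argued from this that the coded system has the smaller mean latency when reads join the shortest queues. We show that the conclusion can fail, depending on where the files are placed, and we determine by how much.

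We consider first-come first-served servers at load $\lambda\ge 1/2$, Poisson requests for equally popular files, and i.i.d.\ service times with a finite exponential moment. A placement is called balanced if a static choice of replicas loads all servers equally and no server stores more than twice the average. For every $n>k\ge2$, we construct balanced placements on which split-and-replicate has mean latency $O(\frac1k\log\frac{k}{1-\lambda})$, while the MDS code, stored on the same servers, has mean latency $\Omega(\frac{1}{k(1-\lambda)})$. For $k\le 1/(1-\lambda)$, we prove that no balanced placement has a larger gap, up to a constant depending on $n/k$ and the service distribution. Our placements use storage almost evenly, but they are not uniformly random. For the uniform placement and the same range of $k$, we show that the two latencies agree up to a constant factor in large systems.
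\end{abstract}

\begin{IEEEkeywords}
Distributed Storage, MDS Codes, Load Balancing, Braess Paradox
\end{IEEEkeywords}

\section{Introduction}

Data centers store files redundantly in order to survive failures. The same redundancy lets a scheduler steer reads away from busy servers, and an erasure code offers more freedom of this kind than replication does at the same storage cost.

As an example, let a file with halves $A_1$ and $A_2$ occupy four servers. Under split-and-replicate, servers 1 and 2 hold $A_1$, servers 3 and 4 hold $A_2$, and a request must use one server from each pair. Under a $(4,2)$ Maximum Distance Separable (MDS) code, any two servers will do. If the queue lengths are $(5,5,3,3)$, the replicated system joins queues of lengths 5 and 3, while the coded system joins the two queues of length 3. In every state, the coded request joins queues that are at least as short.

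However, the coded request has also moved a unit of work from the first pair of servers to the second. The two systems therefore reach different steady states. We show that these transfers can add up along a chain of racks until the coded system is, up to a constant factor, as slow as a system that ignores its queue lengths. On the same placement, the replicated system keeps the full benefit of load balancing.

\subsection{Related Work and Our Contribution}

Huang et al.\ \cite{huang} showed that codes can reduce queueing delay. Li, Ramamoorthy and Srikant \cite{li} proved that an MDS code beats unsplit replication at every load, in a mean-field model with exponential service. Shah, Bouillard and Baccelli \cite{shah} proved that workload-aware selection of coded blocks beats random selection. Both of the latter works let each request see a uniformly random set of servers, as in the power of $d$ choices \cite{mitz} and batch sampling \cite{ying}.

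Ghosh and Ramchandran \cite{gr} compare coding with split-and-replicate under general service times. They argue that the mean latency $\bar W(n,k)$ of the coded system is at most the mean latency $\bar W_s(n,k)$ of the replicated one, and use this to transfer their upper bounds to codes. Their calculations also treat the servers of a request as uniformly random. Their argument for the inequality is the state-by-state comparison above, which makes no use of the placement.

That extra options can hurt a greedy system is the paradox of Braess \cite{braess}, and Whitt \cite{whitt} showed that joining the shortest queue need not be optimal. The closest results that we know are the following.

Cruise, Jonckheere and Shneer \cite{cruise} show that adding edges to a load-balancing graph can shrink its stability region. There a new edge carries its own traffic, whereas our two systems have the same traffic and are both stable up to full load. Goldsztajn, Borst and van Leeuwaarden \cite{gold} show that a server compatible with a diverging number of bounded-degree dispatchers has a diverging queue. Their flow-balance intuition also underlies Step 2 of our lower bound, although our servers are offered bounded traffic and our conclusion concerns the average request. Bansal et al.\ \cite{bansal} use a layered irregular graph to make greedy allocation pile up load, in a model without departures. In the opposite direction, Varma and Maguluri \cite{varma} show how added flexibility lowers the heavy-traffic queue length of a fixed network under MaxWeight. Our networks grow as the load increases.

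Under the assumptions stated below, our contributions are these.
\begin{itemize}
\item On every balanced placement, both systems have mean latency $\Omega(\frac1k\log\frac1{1-\lambda})$, and the coded system has mean latency $O(\frac1k(\frac1{1-\lambda}+\log k))$.
\item For $k\le1/(1-\lambda)$, one placement puts the replicated system at the lower extreme and the coded system at the upper extreme. This determines the worst-case order of $\bar W/\bar W_s$. The construction covers both redundancy regimes of \cite{gr}, including the $(4,2)$ and $(14,10)$ codes.
\item All bounds concern the steady state of the finite system. We assume neither a mean-field limit nor independence between queues.
\end{itemize}
Our upper bounds adapt the exponential potential of Peres, Talwar and Wieder \cite{ptw} and the drift method of Eryilmaz and Srikant \cite{es}.

\subsection{System Model}

There are $L$ first-come first-served servers with infinite buffers, and $I$ files. Fix integers $n>k\ge2$ and put $d=n/k$. A \emph{placement} assigns to each file an ordered $n$-tuple of distinct servers, each of which stores one block of the file. The $n$ positions of the tuple are divided into $k$ \emph{groups} of size $\lceil d\rceil$ or $\lfloor d\rfloor$, with the larger groups first.

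In the split-and-replicate system, group $q$ holds the replicas of chunk $q$. For integer $d$ this is the scheme of \cite{gr}. For $1<d<2$ it stores $n-k$ chunks twice and the others once. In the coded system, the same $n$ servers hold the blocks of an $(n,k)$ MDS code.

Requests form a Poisson process of rate $\lambda L$, and each asks for a uniformly chosen file. A request immediately creates $k$ \emph{tasks} at distinct servers, and its latency is the time until all of them finish. Task service times are i.i.d.\ copies of $X/k$, where
\[
X>0,\qquad \E X=1,\qquad \E e^{\alpha X}<\infty\ \text{ for some }\alpha>0 .
\]
This is Class I of \cite{gr}. It includes exponential, shifted exponential and bounded service times. The average utilization of a server is $\lambda$. We assume $1/2\le\lambda<1$ and write $\eps=1-\lambda$.

\begin{definition}
A placement is \emph{balanced} if (i) no server stores more than twice the average number of blocks, and (ii) some randomized rule that ignores the queues, and reads one position from each group, sends tasks to all servers at the same rate. We call such a rule a \emph{reference rule}.
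\end{definition}

Logarithms are natural. Positive constants $c,C$ may change from line to line. They may depend on $d$, on the law of $X$, and on the construction parameters $\eta,\beta,\delta$ when these are present. They do not otherwise depend on $k$, $\lambda$ or the placement.

\subsection{Scheduling Policies}

We use the policies of \cite{gr}. The split-and-replicate system reads from a shortest queue in each group. The coded system reads from $k$ shortest queues among the $n$ servers of the file. Queue lengths include the task in service. Ties may be broken by any rule, randomized or not, that looks only at these $n$ servers and their queue lengths. The quantities $\bar W_s(n,k)$ and $\bar W(n,k)$ are the steady-state mean latencies.

\section{Latency on a Balanced Placement}

We first bound how far apart the two systems can be. The longer proofs are in the Appendix.

\begin{theorem}\label{thm:universal}
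On every balanced placement both systems are stable, and
\[
\min\{\bar W_s(n,k),\bar W(n,k)\}\ge\frac ck\log\frac1\eps,
\qquad
\bar W(n,k)\le\frac Ck\Big(\frac1\eps+\log k\Big).
\]
\end{theorem}

\begin{remark}
For fixed $k$, the lower bound has the order of the power of two choices \cite{mitz}. The upper bound has the order of the reference rule, under which each server is an M/G/1 queue with load $\lambda$.
\end{remark}

\begin{remark}
The upper bounds in \cite{gr} stay finite as $\lambda\to1$, because they are computed with utilization $\lambda/k$. When requests arrive at rate $\lambda L$ and each creates $k$ tasks of mean $1/k$, Theorem~\ref{thm:universal} shows that a term growing with $1/\eps$ is unavoidable.
\end{remark}

\section{The Ladder Placement}\label{sec:ladder}

The parameters are integers $\ell\ge1$ and $N\ge n$, and rationals $\beta\in(0,1/4]$ and $\delta\in(0,1/2]$. There are $L=2\ell N$ servers, arranged in \emph{racks}
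\[
D_1,\ U_1,\ D_2,\ U_2,\ \ldots,\ D_\ell,\ U_\ell
\]
of $N$ servers each. We call $D_j\cup U_j$ a \emph{pod}. Put
\[
h=\min\{\lfloor k/2\rfloor,\,n-k\},\qquad \kappa=h/k,\qquad \kappa_0=\min\{1/3,\,d-1\}.
\]
Then $\kappa_0\le\kappa\le1/2$, and each of the groups $1,\ldots,h$ has at least two positions.

A \emph{class} of files prescribes a rack for each position, and contains every compatible tuple of distinct servers equally often. A class of \emph{weight} $\omega$ makes up a fraction $\omega/(2\ell)$ of all files. We use three kinds of class.
\begin{itemize}
\item \emph{Rung classes.} For each $j\le\ell$ there is one class of weight $\beta$. The first position of every group is in $D_j$, and all other positions are in $U_j$.
\item \emph{Bridge classes.} For each $j<\ell$ there are two classes, each of weight $\beta$. In the first, groups $1,\ldots,h$ are in $U_j$ and the other groups are in $D_{j+1}$. In the second, the two racks are exchanged.
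\item \emph{Local classes.} Each rack has one class with all positions in that rack. Its weight is chosen below.
\end{itemize}

The reference rule reads the first position of each group, with one exception. In a rung file, each group $q\le h$ is read from its second position with probability $\delta$. Measured in units of weight, rung class $j$ then puts load $\beta\kappa\delta$ on $U_j$ and load $\beta(1-\kappa\delta)$ on $D_j$. The two bridge classes with index $j$ together put load $\beta$ on each of $U_j$ and $D_{j+1}$. We give each local class the weight that brings the load of its rack to exactly 1. This weight lies in $[1-2\beta,1]$.

The weights are rational and sum to $2\ell$, so finitely many files realize them. The servers of a rack are symmetric, so the reference rule loads all servers equally. The storage of a server, relative to the average, is the sum over classes of the weight times the fraction of positions in its rack. This lies in $[1-2\beta,1+2\beta]$. Hence the ladder is balanced. All but a fraction $3\beta/2$ of its files are local.

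\section{Latency of the Split-and-Replicate System}

Every group of every file lies inside one pod. Under split-and-replicate, the scheduler therefore cannot move work between pods, and the length of the ladder is irrelevant.

\begin{theorem}\label{thm:split}
On a ladder of any length $\ell$ with $N\ge n/\eps$,
\[
\bar W_s(n,k)\le\frac Ck\log\frac k\eps .
\]
\end{theorem}

The proof also applies to both systems on the \emph{uniform placement}, which contains every ordered $n$-tuple of distinct servers equally often.

\begin{corollary}\label{cor:uniform}
On the uniform placement with an even number $L\ge2n/\eps$ of servers, both mean latencies are at most $\frac Ck\log\frac k\eps$. If also $k\le1/\eps$, both are of order $\frac1k\log\frac1\eps$.
\end{corollary}

\section{Latency of the Erasure Coded System}

\begin{theorem}\label{thm:coded}
There are a rational $\delta\in(0,1/2]$ and a constant $c_1>0$, depending only on $d$, $\beta$ and the law of $X$, with the following property. On the ladder with this $\delta$, with $N\ge n/\eps$ and with $1\le\ell\le c_1/\eps$,
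\[
\bar W(n,k)\ge\ell/k .
\]
\end{theorem}

\begin{remark}
The mechanism is as follows. Rack $U_j$ has room for only a small share of the rung traffic. A greedy scheduler sends it such a small share only if its queues are well above those of $D_j$. Under replication this costs a constant, since every pod starts from its own floor. Under coding, the bridge files move work from $U_j$ to $D_{j+1}$ until those two racks are roughly level. The top of one pod becomes the floor of the next, and the gaps add up. The spare capacity of the ladder is $2\eps\ell$ racks, which is too little to interrupt this while $\ell\le c_1/\eps$.
\end{remark}

\subsection{The Worst-case Gap}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\eta\in(0,1/2]$. For every $n>k\ge2$ and $\lambda\in[1/2,1)$, there are balanced placements with arbitrarily many servers, each storing between $1-\eta$ and $1+\eta$ times the average, on which
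\[
\bar W_s(n,k)\le\frac Ck\log\frac{k}{1-\lambda}
\qquad\text{and}\qquad
\bar W(n,k)\ge\frac{c}{k(1-\lambda)} .
\]
Moreover, for $k\le1/(1-\lambda)$,
\[
\sup_{\text{balanced placements}}\ \frac{\bar W(n,k)}{\bar W_s(n,k)}
=\Theta\bigg(\frac{1}{(1-\lambda)\log\frac1{1-\lambda}}\bigg),
\]
with constants depending only on $d$ and the law of $X$.
\end{theorem}

\begin{IEEEproof}
Take a rational $\beta\le\eta/2$, take $\delta$ and $c_1$ from Theorem~\ref{thm:coded}, and let $N\ge n/\eps$ be arbitrary. If $\eps\le c_1$, put $\ell=\lfloor c_1/\eps\rfloor$ and apply Theorems~\ref{thm:split} and~\ref{thm:coded}. If $\eps>c_1$, put $\ell=1$ and use $\bar W\ge1/k\ge c_1/(k\eps)$ in place of Theorem~\ref{thm:coded}. This proves the first claim.

When $k\le1/\eps$, we have $\log(k/\eps)\le2\log(1/\eps)$ and $\log k\le1/\eps$. The first claim with $\eta=1/2$ then bounds the supremum from below, and Theorem~\ref{thm:universal} bounds it from above.
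\end{IEEEproof}

\begin{remark}
Neither latency changes if we take disjoint copies of a placement, or repeat every file equally often. So for fixed parameters, the example persists as $L\to\infty$ with $I=\Theta(L\log L)$, the scaling used in \cite{gr}.
\end{remark}

The ladder in Theorem~\ref{thm:main} is tuned to the load. The tuning can be removed at a polylogarithmic cost.

\begin{corollary}
For every $n>k\ge2$ there is one sequence of balanced placements such that, for each $\lambda\in[1/2,1)$, all but finitely many of them satisfy
\[
\bar W_s(n,k)\le\frac Ck\log\frac k\eps,
\qquad
\bar W(n,k)\ge\frac{c}{k\eps\log^2(1/\eps)} .
\]
\end{corollary}

\begin{IEEEproof}
Take $\beta=1/4$, and $\delta$ from Theorem~\ref{thm:coded}. The $m$-th placement is a disjoint union of ladders with $N=nm$ and lengths $2^s$, $1\le s\le m$. Choose the numbers of copies so that length $2^s$ accounts for a share of the servers proportional to $s^{-2}$. Repeat files so that all ladders have the same number of files per server. Each ladder then has load $\lambda$, and for large $m$ Theorem~\ref{thm:split} applies to all of them.

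For the coded bound, apply Theorem~\ref{thm:coded} with the largest $s\ge1$ such that $2^s\le c_1/\eps$. These ladders receive a fraction at least $6/(\pi^2s^2)$ of the requests. If there is no such $s$, the bound $\bar W\ge1/k$ suffices.
\end{IEEEproof}

\section{Conclusion and Future Work}

Under shortest-queue scheduling, the larger choice offered by an MDS code does not guarantee lower latency. Over balanced placements, and for $k\le1/\eps$, the code can lose a factor of order $1/(\eps\log(1/\eps))$ and no more. A proof that coding helps must therefore use more about the placement than balance.

We have not optimized the constants, and our proof exhibits the reversal only at loads extremely close to 1. We do not know the smallest load at which it occurs. We also leave open whether the same gap is possible when all servers store exactly the same number of blocks. For the uniform placement, Corollary~\ref{cor:uniform} gives $\bar W\le C\bar W_s$ in its stated range, but we do not decide whether one can take $C=1$.

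\appendices

\section{Balanced Placements}

Throughout the Appendix, the placement is balanced and time is measured in units of the mean task service time. Service times are then copies of $X$, requests arrive at rate $\lambda L/k$, and the mean latencies are $k\bar W_s$ and $k\bar W$. The reference rule sends tasks to each server at rate $\lambda$. The files stored on any one server are requested at total rate at most $2d\lambda\le2d$.

Each server draws its service times in order from its own i.i.d.\ list. Let $\F_t$ record the requests and routing decisions up to time $t$, and the service times of the tasks that have started by then. For server $i$, define:
\begin{itemize}
\item $Q_i$, the queue length;
\item $R_i$, the residual service time, which is zero if the server is idle;
\item $Z_i$, the total unfinished work;
\item $V_i=(Q_i-1)^++R_i$, so that $\E[Z_i(t)\mid\F_t]=V_i(t)$;
\item $a_i\le2d\lambda$, the current arrival rate of tasks, which is a function of the queue lengths.
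\end{itemize}
Put
\[
G=\sum_i(\lambda-a_i)Q_i .
\]
Each policy minimizes the sum of the chosen queue lengths over all choices available to it. The choices of the reference rule are available to both policies, so $G\ge0$ in every state.

The stability assertion below is a batch analogue of known results \cite{fc}. We include its proof because we need the bound on $G$.

\begin{lemma}\label{lem:basic}
Each system has a steady state. In it, for a constant $C_1$ depending only on $d$ and the law of $X$,
\begin{gather}
\eps\sum_i\E Q_i+\E G\le C_1L, \label{eq:energy}\\
\E a_i=\Prob(Q_i>0),\qquad \sum_i\Prob(Q_i=0)=\eps L, \label{eq:flow}\\
\Prob(R_i>r)\le\int_r^\infty\Prob(X>x)\,dx,\qquad \E e^{\alpha R_i}\le C_1. \label{eq:res}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Start from the empty system and write $m_2=\E X^2$. Between arrivals $Z_i^2$ decreases at rate $2Z_i$, and an arrival increases it by $2Z_i+m_2$ on average. Hence
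\[
0\le\E Z_i(T)^2=\E\int_0^T\big[2(a_i-1)V_i+a_im_2\big]\,dt .
\]
A task with service time $x$ contributes at most $x^2/2$ to $\int_0^TR_i\,dt$, so $\E\int_0^TR_i\,dt\le dm_2T$. Also $Q_i-V_i=\one\{Q_i>0\}-R_i$, which gives
\[
(1-a_i)Q_i\le(1-a_i)V_i+1+2dR_i .
\]
Since $\sum_i(1-a_i)Q_i=\eps\sum_iQ_i+G$, we obtain
\begin{equation}\label{eq:avg}
\frac1T\,\E\int_0^T\Big(\eps\sum_iQ_i+G\Big)dt\le(1+dm_2+2d^2m_2)L .
\end{equation}

In particular, the time average of $\E\sum_iZ_i$ is bounded in $T$. So there is a $z$ such that $\sum_iZ_i\le z$ with time-averaged probability at least $1/2$. From such a state, the system is empty $z$ time units later if no request arrives. The time-averaged probability of being empty therefore stays bounded away from zero. The process regenerates when it empties, so its cycles have finite mean and it has a steady state. The integrand in \eqref{eq:avg} is nonnegative, so truncating it and letting $T\to\infty$ gives \eqref{eq:energy}.

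Little's law, applied to the task in service, gives $\Prob(Q_i>0)=\E a_i$ and $\Prob(R_i>r)=\E a_i\cdot\E(X-r)^+$. Together with $\sum_ia_i=\lambda L$, these yield \eqref{eq:flow} and the tail bound in \eqref{eq:res}. Integrating the tail bound gives $\E e^{\alpha R_i}\le1+\E e^{\alpha X}/\alpha$.
\end{IEEEproof}

From now on the system is stationary on the whole time axis. Since requests are Poisson, they see the stationary distribution. We will use two consequences of Jensen's inequality, valid for $s>0$ without any independence:
\begin{equation}\label{eq:jensen}
\E\max_m\xi_m\le\frac1s\log\sum_m\E e^{s\xi_m},
\qquad
\E[\xi\one_A]\le\frac{\Prob(A)}s\log\frac{\E e^{s\xi}}{\Prob(A)} .
\end{equation}

\begin{lemma}\label{lem:latency}
Let $Q^*$ be the length of the longest queue that a request joins. In either system, the mean latency is at least $\frac1L\sum_i\E Q_i$ and at most $C(\E Q^*+\log k)$.
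\end{lemma}

\begin{IEEEproof}
By Little's law, the mean sojourn time of a task is $\sum_i\E Q_i/(\lambda L)$. This gives the lower bound.

A task sent to server $i$ finishes after $R_i$ plus at most $Q^*+1$ service times that have not yet started. By \eqref{eq:res} and \eqref{eq:jensen}, the largest $R_i$ among the $n$ servers of the file has mean at most $\alpha^{-1}\log(C_1n)$. Given the state and the routing decision, the largest of the $k$ remaining sums has mean at most $\alpha^{-1}(\log k+(Q^*+1)\log\E e^{\alpha X})$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:universal}}

Stability is part of Lemma~\ref{lem:basic}. If $Z_i(0)\le t$ and no file on server $i$ is requested in $(0,t]$, then $Q_i(t)=0$. Thus $\Prob(Z_i\le t)\le e^{2dt}\Prob(Q_i=0)$. By \eqref{eq:flow}, the fraction of tasks that wait at most $t$ is at most
\[
\frac1{\lambda L}\sum_i2d\lambda\,\Prob(Z_i\le t)\le2d\eps\, e^{2dt} .
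\]
If $4d\eps<1$, at least half of the tasks therefore wait longer than $\frac1{2d}\log\frac1{4d\eps}$. The mean latency is also at least 1. These two facts give the lower bound.

In the coded system, at least $n-k+1$ servers of the requested file have queue length at least $Q^*$. A given server stores the requested file with probability at most $2n/L$. By \eqref{eq:energy},
\[
\E Q^*\le\frac{2n}{n-k+1}\cdot\frac1L\sum_i\E Q_i\le\frac{2d}{d-1}\cdot\frac{C_1}\eps .
\]
Lemma~\ref{lem:latency} now gives the upper bound. \hfill$\blacksquare$

\section{Split-and-Replicate on the Ladder}

For $\theta,K>0$ define
\[
w(y)=e^{\theta\min\{|y|,K\}},\qquad \psi(y)=\operatorname{sgn}(y)\,(w(y)-1).
\]
The function $\psi$ is bounded, odd and nondecreasing, and
\begin{equation}\label{eq:lip}
w(y+z)\le e^{\theta|z|}w(y),\qquad |\psi(y+z)-\psi(y)|\le\theta|z|e^{\theta|z|}w(y).
\end{equation}
Put $b_i=a_i-\one\{Q_i>0\}$. With exponential service this is the drift of $Q_i$. The next lemma lets us treat it as the drift for general service as well.

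\begin{lemma}\label{lem:pair}
There are $\theta_0,C>0$, depending only on $d$ and the law of $X$, such that the following holds in either system. For all $\theta\le\theta_0$, all $K$, and any two servers $i,j$, the difference $Y=Q_i-Q_j$ satisfies
\[
\big|\E[\psi(Y)(b_i-b_j)]\big|\le C\theta\,\E w(Y).
\]
\end{lemma}

\begin{IEEEproof}
Let $J(s,t]$ count the arrivals and departures at the two servers during $(s,t]$. In a unit interval, the arrivals at a server are dominated by a Poisson variable of mean $2d$. Its departures number at most one plus the count of fresh service times that fit into unit time, and this count has a geometric tail. Hence $\E[e^{\alpha_1J(s,s+1]}\mid\F_s]\le C$ for some $\alpha_1>0$. By Jensen's inequality and iteration, for $2\theta\le\alpha_1$ and integers $t\ge0$,
\begin{equation}\label{eq:count}
\E\big[e^{2\theta J(-t,0]}\mid\F_{-t}\big]\le e^{C\theta t}.
\end{equation}

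Let $X^*$ be the longest full service time of a task that is in service at $i$ or $j$ at some moment of $[0,1]$, or zero if there is none. Put $\Xi=1+X^*+J(0,1]$. We claim that for some $\alpha_2>0$ and all small $\theta$,
\begin{equation}\label{eq:claim}
\E\big[w(Y(0))e^{\alpha_2\Xi}\big]\le C\,\E w(Y).
\end{equation}

For an integer $t\ge0$, let $X_t$ be the longest service that starts at $i$ or $j$ during $(-t,1-t]$, or zero if there is none. At most $J(-t,1-t]$ services start in this interval, and each length is independent of the past when it starts. Summing over them gives $\E[e^{\alpha X_t}\mid\F_{-t}]\le C$. If the service defining $X^*$ starts in this interval, then $X_t\ge X^*\ge t-1$. Therefore
\[
e^{\alpha X^*/4}\le\sum_{t\ge0}e^{-\alpha(t-1)/4}\,e^{\alpha X_t/2}.
\]
By \eqref{eq:lip}, $w(Y(0))\le w(Y(-t))e^{\theta J(-t,0]}$. Condition on $\F_{-t}$, and apply Cauchy--Schwarz, \eqref{eq:count} and stationarity. For small $\theta$ this gives
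\[
\E\big[w(Y(0))e^{\alpha X^*/4}\big]\le C\,\E w(Y)\sum_{t\ge0}e^{-\alpha t/4+C\theta t}\le C\,\E w(Y).
\]
Conditioning on $\F_0$ gives $\E[w(Y(0))e^{\alpha_1J(0,1]}]\le C\,\E w(Y)$. These two bounds imply \eqref{eq:claim} with $\alpha_2=\frac12\min\{\alpha/4,\alpha_1\}$.

Now put $\tilde Y=V_i-V_j$ and $\Delta=\tilde Y(1)-\tilde Y(0)$. Throughout $[0,1]$, both $Y$ and $\tilde Y$ stay within $\Xi$ of $Y(0)$. The function $\phi(y)=\int_0^y\psi$ is Lipschitz and $\tilde Y$ is integrable, so $\E\phi(\tilde Y(1))=\E\phi(\tilde Y(0))$. For $\theta\le\alpha_2/2$, the mean value theorem, \eqref{eq:lip} and \eqref{eq:claim} give
\[
\big|\E[\psi(Y(0))\Delta]\big|\le2\theta\,\E\big[\Xi^2e^{\theta\Xi}w(Y(0))\big]\le C\theta\,\E w(Y).
\]

The process $V_i$ decreases at unit rate while the server is busy. It gains 1 at each arrival, and it gains a fresh mean-zero amount $X-1$ at each start of service. Hence
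\[
\E[\psi(Y(0))\Delta]=\E\int_0^1\psi(Y(0))\,(b_i-b_j)(s)\,ds .
\]
Since $|b_i-b_j|\le2d+1$, replacing $\psi(Y(0))$ by $\psi(Y(s))$ changes the right side by at most $C\theta\,\E w(Y)$, again by \eqref{eq:lip} and \eqref{eq:claim}. After this replacement it equals $\E[\psi(Y)(b_i-b_j)]$, by stationarity.
\end{IEEEproof}

Call a set $P$ of $2N$ servers \emph{$\gamma$-mixing} for a system if two conditions hold. First, the number of tasks that a request sends into $P$ is determined by its file, and these tasks have total rate $2N\lambda$. Second, in every state and for every nondecreasing function $g$, the values $g_i=g(Q_i)$ satisfy
\begin{equation}\label{eq:mix}
\sum_{i\in P}(\lambda-a_i)g_i\ge\frac\gamma N\sum_{i,j\in P}(g_i-g_j)^+ .
\end{equation}

\begin{lemma}\label{lem:mix}
Let $P$ be $\gamma$-mixing, with $N\ge k/\eps$. Let $i,j$ be independent uniform servers of $P$. There are $\theta,C>0$, depending only on $\gamma$, $d$ and the law of $X$, such that
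\[
\E e^{\theta|Q_i-Q_j|}\le2,\qquad \E Q_j\le C\log(1/\eps).
\]
\end{lemma}

\begin{IEEEproof}
All sums below are over $P$ unless indicated otherwise. In a given state, put $g_i=\sum_j\psi(Q_i-Q_j)$. This is nondecreasing in $Q_i$, it is nonpositive at idle servers, and $\sum_ig_i=0$. The last property gives
\[
\sum_{i,j}(g_i-g_j)^+=\tfrac12\sum_{i,j}|g_i-g_j|\ge N\sum_i|g_i| .
\]
Using \eqref{eq:mix},
\begin{equation}\label{eq:drift}
\sum_{i,j}\psi(Q_i-Q_j)(b_i-b_j)=2\sum_ig_i\big(a_i-\lambda+\one\{Q_i=0\}\big)\le-2\gamma\sum_i|g_i| .
\end{equation}

Let $P^+$ consist of $N$ longest queues of $P$, and let $P^-$ be the rest. Put $S=\sum_{i\in P^+,\,j\in P^-}\psi(Q_i-Q_j)$. Since $\psi$ is odd,
\[
\sum_i|g_i|\ge\sum_{i\in P^+}g_i-\sum_{i\in P^-}g_i=2S .
\]
Since $\psi$ is nondecreasing, the sum of $\psi(Q_i-Q_j)^+$ over $P^+\times P^+$ is at most $S$, and the same holds over $P^-\times P^-$. Hence $\sum_{i,j}|\psi(Q_i-Q_j)|\le6S\le3\sum_i|g_i|$. Recall that $|\psi|=w-1$. Taking expectations in \eqref{eq:drift} and applying Lemma~\ref{lem:pair} gives
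\[
\frac{2\gamma}3\sum_{i,j}\E\big[w(Q_i-Q_j)-1\big]\le C\theta\sum_{i,j}\E w(Q_i-Q_j).
\]
For $\theta=\min\{\theta_0,\gamma/(3C)\}$, the average of $\E w(Q_i-Q_j)$ is therefore at most 2. Letting $K\to\infty$ proves the first claim.

For the second claim, let $Z=\sum_iZ_i$. Between requests, $Z^2$ decreases at rate $2Z\sum_i\one\{Q_i>0\}$. A request that brings $m\le k$ tasks increases it on average by at most $2mZ+km\,\E X^2$. The increment of $Z^2$ over a unit interval is integrable because $\E Z<\infty$, and so it has mean zero by stationarity. This yields
\[
2N\eps\,\E Z\le\E\Big[Z\sum_i\one\{Q_i=0\}\Big]+Nk\,\E X^2 .
\]
Divide by $(2N)^2$, and let $i,j$ be independent and uniform. On the event $Q_i=0$ we have $V_j\le|Q_i-Q_j|+R_j$. Thus
\[
\eps\,\E Z_j\le\E\big[(|Q_i-Q_j|+R_j)\one\{Q_i=0\}\big]+\frac{k\,\E X^2}{4N}.
\]
The event $Q_i=0$ has probability $\eps$, by \eqref{eq:flow} and the first condition on $P$. By the first claim, \eqref{eq:res} and \eqref{eq:jensen}, the right side is at most $C\eps\log(1/\eps)$. Finally, $\E Q_j\le1+\E Z_j$.
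\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:split}}

We check that each pod $P$ is $\gamma$-mixing with $\gamma=\beta\delta\kappa_0/2$. The first condition holds because every group lies inside one pod.

For \eqref{eq:mix}, note that a shortest queue in a group minimizes $g$ over that group. So every group in $P$ contributes a nonnegative saving in $g$ relative to the reference rule, and the left side of \eqref{eq:mix} is the total rate of these savings. We count only the groups $q\le h$ of local and rung files. In these groups the policy does at least as well as the better of the first two positions.

A class of weight $\omega$ is requested at rate $\lambda N\omega/k$. The local class of a rack $A$ has $\omega\ge1/2$, so it saves at rate at least
\[
\frac{\lambda\kappa}{2N}\sum_{i,j\in A}(g_i-g_j)^+ .
\]
In a rung group whose first two servers are $v\in D_j$ and $u\in U_j$, the saving is at least $(1-\delta)(g_v-g_u)^++\delta(g_u-g_v)^+$. This is at least $\delta|g_u-g_v|$, so the rung class saves at rate at least
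\[
\frac{\lambda\beta\kappa\delta}N\sum_{u\in U_j,\,v\in D_j}|g_u-g_v| .
\]
Adding the three classes of the pod proves \eqref{eq:mix}.

Let $\bar Q_P$ be the average queue length in pod $P$. By Lemma~\ref{lem:mix}, $\E\bar Q_P\le C\log(1/\eps)$. Given the class of a request, the server $i$ in any one position is uniform on half of some pod $P$. Lemma~\ref{lem:mix} and Jensen's inequality give $\E e^{\theta(Q_i-\bar Q_P)}\le4$. A file meets at most two pods, so by \eqref{eq:jensen},
\[
\E Q^*\le2C\log(1/\eps)+\theta^{-1}\log(4n).
\]
Lemma~\ref{lem:latency} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:uniform}}

The uniform placement is balanced, with the reference rule that reads the first position of each group. Let $P$ be the set of all $L=2N$ servers. Each policy minimizes the sum of $g$ over its available choices. Each therefore does at least as well as the rule that reads the better of the first two positions in the groups $q\le h$, and the first position elsewhere. This gives \eqref{eq:mix} with $\gamma=\kappa_0/4$.

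The last paragraph of the preceding proof now applies to both systems. The matching lower bound for $k\le1/\eps$ is Theorem~\ref{thm:universal}. \hfill$\blacksquare$

\section{Erasure Codes on the Ladder}

\subsection{Proof of Theorem~\ref{thm:coded}}

Let $u_j\in U_j$ and $v_j\in D_j$ be uniformly random servers, independent of each other and of the system.

\emph{Choice of constants.} The constant $C_1$ of Lemma~\ref{lem:basic} is the same for all balanced placements, so it does not depend on $\delta$. Put
\[
C_2=\frac{8C_1}{\beta\kappa_0},\qquad c_0=\frac1{(12d)^2},\qquad M=\Big\lceil\frac{4(C_2+2)}{c_0}\Big\rceil .
\]
Choose an integer $r$ with $\int_r^\infty\Prob(X>x)\,dx\le c_0/4$, and put
\[
T=2(M+r+1),\qquad p=e^{-2dT}\,\Prob(X\le1)^T .
\]
Here $p>0$ because $\E X=1$. Finally, choose a positive rational $\delta\le pc_0/40$, and then $c_1>0$ with
\[
c_1\le\beta\kappa_0\delta/4,\qquad \sqrt{2dTc_1}\le pc_0/8 .
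\]
The hypotheses of the theorem give $\eps\ell\le c_1$ and $n/N\le\eps\le c_1$.

\medskip
\emph{Step 1: the total descent along the ladder is at most $C_2\ell$.} Modify the reference rule in two ways.
\begin{itemize}
\item In a rung file, read each group $q\le h$ from the shorter of its first two queues.
\item In a bridge file, for each $q\le h$, replace the first position of group $h+q$ by the second position of group $q$ whenever the latter has a shorter queue.
\end{itemize}
The modified rule reads $k$ distinct blocks, so its choices are available to the coded system. Hence $G$ is at least the rate at which the modification reduces the sum of the chosen queue lengths.

On average, rung class $j$ contributes at least $\lambda N\beta\kappa(1-\delta)\,\E(Q_{v_j}-Q_{u_j})^+$ to this rate. The two bridge classes with index $j$ together contribute $\lambda N\beta\kappa\,\E|Q_{u_j}-Q_{v_{j+1}}|$. We have $\lambda(1-\delta)\ge1/4$, and $\E G\le2C_1\ell N$ by \eqref{eq:energy}. Therefore
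\begin{equation}\label{eq:descent}
\sum_{j\le\ell}\E(Q_{v_j}-Q_{u_j})^++\sum_{j<\ell}\E|Q_{u_j}-Q_{v_{j+1}}|\le C_2\ell .
\end{equation}

\medskip
\emph{Step 2: a queue in $U_j$ is rarely shorter than a queue in $D_j$.} Fix $j$, and write $u=u_j$ and $v=v_j$. Let $z$ be the fraction of the tasks of rung class $j$ that go to $U_j$. Let $\Gamma$ be the union of the racks $D_1,U_1,\ldots,U_{j-1},D_j$.

Rung class $j$ is the only class with servers both inside and outside $\Gamma$. Comparing with the reference rule, tasks therefore enter $\Gamma$ at mean rate $\lambda|\Gamma|-\lambda N\beta(z-\kappa\delta)$. By \eqref{eq:flow}, this rate is at least $|\Gamma|-\eps L$. Hence
\[
z\le\kappa\delta+\frac{\eps L}{\lambda N\beta}\le\kappa\delta+\frac{4\eps\ell}\beta\le2\kappa\delta .
\]

A rung file has exactly $k$ blocks in $D_j$. So a request that reads $m$ blocks from $U_j$ leaves exactly $m$ blocks in $D_j$ unread. Suppose the second queue of a group $q\le h$ is strictly shorter than its first. Then either the second is read or the first is not, so there are at most $2m$ such groups. Taking expectations gives $h\,\Prob(Q_u<Q_v)\le2kz$, and so $\Prob(Q_u<Q_v)\le4\delta$.

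By \eqref{eq:flow}, we also have $\Prob(Q_v=0)\le\eps L/N=2\eps\ell\le\delta$. Thus
\begin{equation}\label{eq:rare}
\Prob(Q_u<Q_v\ \text{or}\ Q_v=0)\le5\delta .
\end{equation}

\medskip
\emph{Step 3: a queue in $U_j$ is often much longer than a queue in $D_j$.} If the two racks were usually close, a short lull in the requests to $u$ would produce the event in \eqref{eq:rare} too often. To make this precise, define the events
\begin{align*}
\mathcal A_{u}&=\{Q_u(0)\le Q_v(0)+M,\ R_u(0)\le r\},\\
\mathcal B&=\{Q_v(T)\ge Q_v(0)-T/2\}.
\end{align*}
Let $\mathcal S_u$ be the event that no file stored on $u$ is requested in $(0,T]$, and that the first $T$ entries of $u$'s list that are unused at time 0 are all at most 1.

We first show that $\Prob(\mathcal B)\ge c_0$. The increment $Q_v(T)-Q_v(0)$ has mean zero. It is at most the number of requests in $(0,T]$ for files on $v$, whose second moment is at most $(3dT)^2$. By Cauchy--Schwarz,
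\[
\tfrac T2\,(1-\Prob(\mathcal B))\le3dT\sqrt{\Prob(\mathcal B)} .
\]
So either $\Prob(\mathcal B)>1/2$ or $\sqrt{\Prob(\mathcal B)}\ge1/(12d)$. In both cases $\Prob(\mathcal B)\ge c_0$.

On $\mathcal A_u\cap\mathcal S_u$, server $u$ receives no task, and by time $T$ it either empties or completes at least $T-r$ tasks. Hence
\[
Q_u(T)\le(Q_v(0)+M+r-T)^+=(Q_v(0)-T/2-1)^+ .
\]
If $\mathcal B$ also occurs, then $Q_u(T)<Q_v(T)$ or $Q_v(T)=0$. By \eqref{eq:rare} and stationarity,
\begin{equation}\label{eq:triple}
\Prob(\mathcal A_u\cap\mathcal S_u\cap\mathcal B)\le5\delta .
\end{equation}

The events $\mathcal S_u$ and $\mathcal B$ may be dependent, so we average over $u$. The family $(\mathcal S_x)_{x\in U_j}$ is independent of $\F_0$ and $v$. By symmetry its members have a common probability $p'\ge p$. For $x\ne y$, let $\Lambda_{xy}$ be the request rate of the files stored on both $x$ and $y$. Then $\Prob(\mathcal S_x\cap\mathcal S_y)=p'^2e^{T\Lambda_{xy}}$, so
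\[
0\le\operatorname{Cov}(\one_{\mathcal S_x},\one_{\mathcal S_y})=\Prob(\mathcal S_x\cap\mathcal S_y)\,(1-e^{-T\Lambda_{xy}})\le T\Lambda_{xy} .
\]
Moreover $\sum_{y\ne x}\Lambda_{xy}\le2d(n-1)$. The events $\mathcal A_x$ are determined by $\F_0$ and $v$. Conditioning on these, we find that
\[
\zeta=\frac1N\sum_{x\in U_j}\one_{\mathcal A_x}(\one_{\mathcal S_x}-p')
\qquad\text{satisfies}\qquad
\E\zeta^2\le\frac{1+2dT(n-1)}N\le2dTc_1 .
\]
The event $\mathcal B$ does not involve the choice of $u$. So the left side of \eqref{eq:triple} equals $p'\,\Prob(\mathcal A_u\cap\mathcal B)+\E[\zeta\one_{\mathcal B}]$, and
\[
\Prob(\mathcal A_u\cap\mathcal B)\le\frac{5\delta+\sqrt{2dTc_1}}p\le\frac{c_0}4 .
\]
By \eqref{eq:res}, $\Prob(R_u>r)\le c_0/4$. We conclude that
\begin{equation}\label{eq:gap}
\Prob(Q_u>Q_v+M)\ge\Prob(\mathcal B)-\Prob(\mathcal A_u\cap\mathcal B)-\Prob(R_u>r)\ge\frac{c_0}2 .
\end{equation}

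\medskip
\emph{Step 4: the gaps add up.} By \eqref{eq:gap}, $\E(Q_{u_i}-Q_{v_i})^+\ge c_0M/2$ for every $i\le\ell$. Telescoping along the ladder and using \eqref{eq:descent},
\[
\E Q_{u_j}=\E Q_{v_1}+\sum_{i\le j}\E(Q_{u_i}-Q_{v_i})+\sum_{i<j}\E(Q_{v_{i+1}}-Q_{u_i})\ge\frac{jc_0M}2-C_2\ell .
\]
The average of the right side over $j=1,\ldots,\ell$ is at least $(c_0M/4-C_2)\ell\ge2\ell$. The racks $U_j$ contain half of the servers, so $\frac1L\sum_i\E Q_i\ge\ell$. By Lemma~\ref{lem:latency}, $k\bar W(n,k)\ge\ell$. \hfill$\blacksquare$

\end{document}
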